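\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\pf}[1]{\medskip\noindent\textbf{\textit{Proof of #1.}}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE\bf Deadbeat Distributed $k$-Hop Observers with Constant
Real Gains on Arbitrary Directed Graphs for Agents of Order at Least Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how unstable an agent can be before its discrete-time
distributed $k$-hop observer ceases to exist. The difficulty is that
each estimator sees only a sum of disagreements and multiplies it by one
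constant real matrix. We prove that there is no limit for agents of
order at least two. On every fixed graph, directed or not, some
graph-dependent gains make the error matrix nilpotent. Moreover, every
strongly connected group of estimators can be given any real monic
characteristic polynomial of the right degree, even if only an
observable output of rank at least two is exchanged. In contrast, the
block-diagonal linear matrix inequality (LMI) used to design these
observers is feasible exactly below a graph-dependent threshold on the
spectral radius. On undirected graphs, this threshold is the true limit
for scalar agents. A lower bound shows that large transients can be
unavoidable, and an exact integer example illustrates the results.
\end{abstract}

\section{Introduction}

Distributed $k$-hop observers let an agent use the states of agents up to
$k$ links away while it communicates only with its neighbors
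\cite{GM,Z25,Z26}. Liu et al.\ \cite{Liu} build a safe controller on a
discrete-time observer of this kind. Their error bounds rest on the
assumption that stabilizing observer gains exist, and they search for
the gains by an LMI. For a stable agent, zero gains suffice. For an
unstable agent, it is not known from \cite{Liu} when the assumption can
be met, or whether failure of the LMI says anything about the observer.

Existing results suggest that the graph limits the admissible
instability. For single-input agents with a common gain, You and Xie
\cite{YX} characterized consensusability by an inequality between the
unstable eigenvalues and the Laplacian eigenratio. Fattore et al.\
\cite{Fat} recently gave necessary and sufficient spectral conditions
for observers with one scalar coupling gain per Jordan miniblock. Such
limits have been relaxed or removed by changing the architecture, with
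extra states \cite{Gu,PM}, several exchanges per sample \cite{WL},
time-varying gains \cite{Dai}, or separately designed edge weights
\cite{MS,Zhao}. The observer of \cite{Liu} has none of these features.
Its only freedom is that the gain may differ between estimators.

This freedom leads to an inverse eigenvalue problem. The closest result
is Friedland's theorem \cite{Fr}: if all principal minors of $M$ are
nonzero, then $\Theta M$ has any prescribed spectrum for some
\emph{complex} diagonal $\Theta$. Complex gains act naturally on the
plane, as in formation control \cite{Lin}, so this settles the case of a
full-state observer whose system matrix is a scaled rotation. It does
not cover distinct real eigenvalues, odd order, or partial outputs, and
it is false over the reals. Genericity results for pole placement
\cite{RSW,RRW} do not decide the question either, since a network of
copies of one plant is not generic.

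This paper solves the real problem on every directed graph when at least
two independent outputs are exchanged. The contributions are as follows.

\begin{enumerate}
\item For every observable pair whose output has rank at least two, we
determine all characteristic polynomials that constant real gains can
produce (Theorem~\ref{th:main}). A deadbeat observer always exists. By
duality, identical controllable agents with at least two independent
inputs reach consensus in finite time, with constant gains, on every
directed graph that has a root.
\item We find the exact feasibility threshold of the observer LMI of
\cite{Liu} (Theorem~\ref{th:lmi}). On undirected graphs it is also the
threshold for scalar agents, so the rank condition cannot be dropped.
\item We bound the transient constant of every convergent observer of
this form from below (Theorem~\ref{th:cost}). The bound can be
exponential in the number of estimators, already for $k=2$.
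\end{enumerate}

\section{PRELIMINARIES AND PROBLEM FORMULATION}

Matrices and polynomials are real unless stated otherwise. We write
$\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean and
spectral norms, $\adj$ for the adjugate, and $\delta_i$ for the $i$-th
unit vector. The submatrix of $M$ with rows in $S$ and columns in $T$ is
$M_{ST}$. The symbol $O(z^a)$ refers to $z\to0$.

\subsection{Graph-Theoretic Preliminaries}

Let $\mathcal G$ be a fixed finite directed graph without loops, and let
$\mathcal N_r$ be the set of agents that send to $r$. An undirected edge
counts as two directed edges. Fix an agent $j$ and an integer $k\ge2$.
With $d(j,r)$ the directed distance, the estimators of $j$ are
\[
\mathcal O:=\{r\mid 2\le d(j,r)\le k\},\qquad \eta:=|\mathcal O|>0.
\]
Let $h_r$ count the agents $s\in\mathcal N_r$ with $d(j,s)=1$. For
$r,s\in\mathcal O$, define
\begin{equation}
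M_{rs}:=\begin{cases}
|\mathcal N_r\cap\mathcal O|+h_r,& s=r,\\
-1,& s\in\mathcal N_r,\\
0,&\text{otherwise}.
\end{cases}
\label{eq:M}
\end{equation}
For undirected graphs this is the matrix $M_j$ of \cite{Liu}. Directed
$k$-hop observers are considered in \cite{Z26}.

Write $M=\Delta(I-W)$, where $\Delta$ is the diagonal part of $M$. Any
matrix of this form with positive diagonal, $W\ge0$ entrywise, and
$\rho(W)<1$ is a \emph{nonsingular M-matrix}. Its graph has an edge
$s\to r$ when $W_{rs}>0$. A vertex set is \emph{strong} if it induces a
strongly connected subgraph. Singletons are strong.

\begin{lemma}\label{lem:M}
The matrix \eqref{eq:M} is a nonsingular M-matrix. For any nonsingular
M-matrix and any nonempty $S$, one has $M_{SS}^{-1}\ge0$, and
$[M_{SS}^{-1}]_{rs}>0$ if $r$ is reachable from $s$ within $S$.
\end{lemma}

This standard fact and all later statements are proved in the Appendix.

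\subsection{Agent and Observer}

Agent $j$ obeys $x(t+1)=Ax(t)+Bu(t)$ with $x(t)\in\mathbb R^n$. Given
$C\in\mathbb R^{p\times n}$, each $r\in\mathcal O$ runs
\begin{align*}
\hat x_r(t+1)&=A\hat x_r(t)+B\hat u_r(t)+\Lambda_r\xi_r(t),\\
\xi_r&=\sum_{s\in\mathcal N_r\cap\mathcal O}C(\hat x_s-\hat x_r)
+h_rC(x-\hat x_r),
\end{align*}
where $\Lambda_r\in\mathbb R^{n\times p}$ is constant and $\hat u_r$ is
an estimate of $u$. The observer of \cite{Liu} is the case $C=I_n$. The
stacked errors $\mathbf e=(x-\hat x_r)_r$ and
$\mathbf e_u=(u-\hat u_r)_r$ satisfy
\begin{align}
\mathbf e(t+1)&=\Psi\mathbf e(t)+(I\otimes B)\mathbf e_u(t),\notag\\
\Psi&:=I\otimes A-\blkdiag(\Lambda_r)(M\otimes C).\label{eq:Psi}
\end{align}
The observer is \emph{convergent} if $\rho(\Psi)<1$ and \emph{deadbeat}
if $\Psi$ is nilpotent.

\subsection{Problem Formulation}

Assumption~3 of \cite{Liu} asks for gains, a symmetric matrix $P$, and
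scalars $q\in(0,1)$ and $\gamma\ge1$ such that
\begin{equation}
\Psi^\top P\Psi\preceq qP,\qquad I\preceq P\preceq\gamma I.
\label{eq:lyap}
\end{equation}
This is equivalent to convergence. The observer LMI of \cite{Liu} is
equivalent to \eqref{eq:lyap} with $P=\blkdiag(P_r)$,
$P_r\in\mathbb R^{n\times n}$.

\begin{problem}\label{prob}
For which agents can \eqref{eq:lyap} be met on every graph when $C=I_n$,
which error poles can be obtained for these agents, and when is the LMI
feasible?
\end{problem}

\section{POLE ASSIGNMENT FOR THE $k$-HOP OBSERVER}

This section first reduces pole assignment to finding one well-behaved
gain for an agent whose poles are all zero. It then constructs that gain
by induction on the graph. Throughout, $M$ is any nonsingular M-matrix,
and the following assumption holds.

\begin{assumption}\label{as}
The pair $(C,A)$ is observable, and $C$ has full row rank $p\ge2$.
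\end{assumption}

For $C=I_n$, Assumption~\ref{as} says only that $n\ge2$.

\subsection{Polynomial Model}

Let $\nu_1\ge\dots\ge\nu_p\ge1$ be the observability indices. They sum to
$n$. Put
\[
a:=\nu_p<n,\qquad D(z):=\diag(z^{\nu_1},\dots,z^{\nu_p}).
\]
Let $\mathcal K$ be the space of $p\times p$ polynomial matrices whose
$i$-th row has degree less than $\nu_i$. For gains $K_r\in\mathcal K$,
$r\in S$, define $K_S:=\blkdiag(K_r)_{r\in S}$ and
\[
F_S:=I\otimes D+K_S(M_{SS}\otimes I_p),\qquad \chi_S:=\det F_S .
\]
The polynomial $\chi_S$ is monic of degree $n|S|$, with
$\chi_\emptyset:=1$. A smooth map into the monic polynomials of degree
$m$ is \emph{regular} at a point if its derivative there is onto the
polynomials of degree less than $m$.

\begin{definition}\label{def:seed}
A gain $K_S$ is a \emph{seed} for $S$ if

\textbf{a)} $\chi_S=z^{n|S|}$, and $K_S\mapsto\chi_S$ is regular there;

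\textbf{b)} for some $r\in S$, the matrix $K_r(0)$ has rank $p-1$, its
right and left null vectors have nonzero last entries, and every other
$K_s(0)$ is invertible.
\end{definition}

Condition \textbf{b)} serves the induction. The next lemma uses only
condition \textbf{a)}.

\begin{lemma}\label{lem:scale}
If $S$ has a seed, then every monic polynomial of degree $n|S|$ is the
characteristic polynomial of
$I\otimes A-\blkdiag(\Lambda_r)(M_{SS}\otimes C)$ for some real gains.
\end{lemma}

The scaling principle behind Lemma~\ref{lem:scale} is known. It is the
nilpotent-Jacobian method of \cite{DJ}, and is close to linearization at
a dependent compensator \cite{RSW}. The new task is to find a real seed.

\subsection{Construction of Seeds}

Estimators cannot simply be added one at a time to a strong set, because
a directed cycle has no proper strong subsets other than singletons. We
use the following variant of Knuth's decomposition \cite{Kn}.

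\begin{lemma}\label{lem:graph}
Every strong set $V$ with $|V|\ge2$ can be partitioned into a vertex $o$
and strong sets $S_1,\dots,S_L$ so that no edge goes from $S_i$ to
$S_{i'}$ for $1\le i'<i\le L$, and so that, with $S_0=S_{L+1}=\{o\}$,
some edge goes from $S_i$ to $S_{i+1}$ for each $0\le i\le L$.
\end{lemma}

Removing $o$ thus leaves a cascade. Fix $0\le i\le L$ and let
$U:=S_1\cup\dots\cup S_i$. The response of $U$ to the signal
$y_o:=\delta_p$ sent by $o$ is the strictly proper rational vector
\[
(y_r)_{r\in U}:=-F_U^{-1}K_U(M_{Uo}\otimes\delta_p).
\]
By block triangularity, $y_r$ does not change when $i$ increases. An
\emph{output of level $i$} is a function
\begin{equation}
g=\sum_{r\in U\cup\{o\}}w_r\,c^\top y_r ,
\label{eq:g}
\end{equation}
where the weights $w_r\ge0$ do not all vanish on $S_i$, and
$c\in\mathbb R^p$ is nonzero, with $c_p\ne0$ if $i=0$. The next lemma
closes the loop around the cascade through an auxiliary scalar filter
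$\mu/\pi(z)$.

\begin{lemma}\label{lem:chain}
Suppose that $S_1,\dots,S_i$ have seeds. For every output $g$ of level
$i$ and every integer $\ell\ge a$, there are a gain $K_U$, a monic
polynomial $\pi$ of degree $\ell$, and a scalar $\mu\ne0$ such that
$\chi_U(0)\ne0$,
\begin{equation}
\chi_U\,(\pi+\mu g)=z^{n|U|+\ell},
\label{eq:chain}
\end{equation}
and the left side is regular there as a function of $(K_U,\pi)$. If
$c_p\ne0$ and $\ell>a$, one can also require that the roots of $\pi$ be
simple and nonzero, and that one of them be real.
\end{lemma}

In the proof, each set $S_i$ takes over $n|S_i|$ poles of the filter and
returns $a$ new poles near zero. A set of odd order uses up a real pole,
but it can always return one. This is what allows real gains. At the end
the filter has order $a$, and estimator $o$ takes its place.

\begin{lemma}\label{lem:seed}
Every strong set has a seed.
\end{lemma}

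The filter is only a device of the proof. It adds no state to the
observer.

\subsection{Deadbeat Observation}

Lemmas~\ref{lem:scale} and \ref{lem:seed} give the main result.

\begin{theorem}\label{th:main}
Let $M$ be a nonsingular M-matrix, and let Assumption~\ref{as} hold. A
polynomial equals $\det(zI-\Psi)$ for some real gains $\Lambda_r$ if and
only if it is a product $\prod_Sf_S$, where $S$ ranges over the strongly
connected components of the graph of $M$ and $f_S$ is real and monic of
degree $n|S|$.
\end{theorem}

The choice $f_S=z^{n|S|}$ is always available, which has two
consequences.

\begin{corollary}\label{cor:obs}
Under Assumption~\ref{as}, for every graph and every $k\ge2$, there are
gains with $\Psi^{n\eta}=0$. For these gains and every $q\in(0,1)$,
\eqref{eq:lyap} holds for some $P$ and $\gamma$. In particular,
Assumption~3 of \cite{Liu} can be met for every agent of order $n\ge2$.
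\end{corollary}

\begin{corollary}\label{cor:cons}
Consider $N$ agents $x_i(t+1)=Ax_i(t)+Bu_i(t)$, with $(A,B)$
controllable and $\operatorname{rank}B\ge2$. Suppose that every agent is
reachable from some agent $j$. There are constant real matrices
$\Gamma_i$ such that $u_i=\Gamma_i\sum_{s\in\mathcal N_i}(x_s-x_i)$
gives $x_i(t)=x_j(t)$ for all $i$, all initial states, and all
$t\ge n(N-1)$.
\end{corollary}

In both corollaries the gains depend on the graph. The results establish
existence and give no upper bound on the size of the gains.

\section{LIMITS OF LMI-BASED DESIGN AND OF ACCURACY}

This section compares Theorem~\ref{th:main} with what the LMI can
certify, and then bounds the transient of any convergent observer.

\subsection{Exact Feasibility Threshold}

Define
\[
\sigma^*:=\inf_{\Theta,R}\|R(I-\Theta M)R^{-1}\|,
\]
where $\Theta$ is real diagonal and $R$ is positive diagonal. This number
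depends only on $M$.

\begin{theorem}\label{th:lmi}
Let $M$ be a nonsingular M-matrix and $C=I_n$, with $n\ge1$.

\textbf{a)} Condition \eqref{eq:lyap} holds for some gains, some
$q\in(0,1)$, some $\gamma$, and some block-diagonal $P$ if and only if
$\rho(A)\sigma^*<1$.

\textbf{b)} One has $\sigma^*\le\rho(W)<1$, and $\sigma^*=\rho(W)$ if the
graph of $M$ is bipartite.

\textbf{c)} If $M$ is symmetric and $n=1$, a convergent observer exists
if and only if $|A|\sigma^*<1$.
\end{theorem}

For symmetric $M$, the equality in \textbf{b)} is a form of the optimal
scaling theorem of Forsythe and Straus \cite{FS}. Parts \textbf{a)} and
\textbf{c)} show that, on undirected graphs, the LMI imposes on every
agent a limit that is real only for scalar agents. Together with
Theorem~\ref{th:main}, this answers Problem~\ref{prob}.

The limit can be severe. Let $\mathcal G$ be an undirected tree, and let
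$S$ be a component of the estimator graph with $|S|\ge2$. Then
$\mathbf 1^\top M_{SS}\mathbf 1=1$ and
$\mathbf 1^\top\Delta_{SS}\mathbf 1=2|S|-1$, so the Rayleigh quotient
gives $\rho(W)\ge1-1/(2|S|-1)$. Hence the LMI is infeasible whenever
\[
\rho(A)\ge1+\frac1{2|S|-2}.
\]
For the root of a complete binary tree of depth $k=7$, one has $|S|=63$,
and the LMI already fails at $\rho(A)=1.01$.

\subsection{Unavoidable Transients}

The constant $\gamma$ enters the error bounds, and hence the safety
margins, of \cite{Liu}. The next theorem applies to every $P$, block
diagonal or not.

\begin{theorem}\label{th:cost}
Let $M$ be a nonsingular M-matrix, let $\rho:=\rho(A)>1$, and suppose
that \eqref{eq:lyap} holds. If a shortest path from $s$ to $r$ in the
graph of $M$ has length $\ell$, then
\[
\gamma\ge\frac{\rho-1}{\rho+1}\,\rho^{\ell}\,[W^\ell]_{rs}.
\]
\end{theorem}

The length $\ell$ is not bounded by $k$. Let $j$ have a single neighbor,
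which is adjacent to every vertex of an undirected path of $\eta$ further
agents. For $k=2$, all $M_{rr}\le3$, so
$\gamma\ge\frac{\rho-1}{\rho+1}(\rho/3)^{\eta-1}$. Existence of an
observer therefore does not imply that a prescribed safety margin can be
certified.

\section{CASE STUDY}

Take the five-agent undirected graph of \cite{Liu}, with edges
$\{1,2\}$, $\{2,3\}$, $\{3,4\}$, $\{2,5\}$, $\{3,5\}$. For $k=2$ and
$j=1$,
\[
\mathcal O=\{3,5\},\qquad
M=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad \sigma^*=\tfrac12 .
\]
By Theorem~\ref{th:lmi}, the scalar agent $A=3$ has no convergent
observer.

Now take three uncoupled copies of that agent, so that $A=3I_3$ and
$C=I_3$. The LMI is still infeasible. A common gain also fails, since
each of its eigenvalues $\lambda$ would need $|3-\lambda|<1$ and
$|3-3\lambda|<1$. Consider instead
\[
\Lambda_3=\begin{bmatrix}-1&-3&-5\\0&2&1\\1&0&2\end{bmatrix},\quad
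\Lambda_5=\begin{bmatrix}2&0&1\\1&2&0\\0&1&2\end{bmatrix}.
\]
The two lower blocks of $zI-\Psi$ commute, so $\det(zI-\Psi)$ is the
determinant of
$(z-3)^2I+2(z-3)(\Lambda_3+\Lambda_5)+3\Lambda_3\Lambda_5$. This equals
\[
\det\begin{bmatrix}
z^2-4z-12&-6z-15&-8z-9\\
2z&z^2+2z&2z\\
2z&2z&z^2+2z
\end{bmatrix}=z^6 .
\]
With exact input estimates, the three modes are thus recovered together
in six steps, although none of them can be tracked alone.

\section{CONCLUSION}

For agents of order at least two, constant real gains make the
distributed $k$-hop observer deadbeat on every fixed directed graph. The
instability threshold of the block-diagonal LMI, which was determined
exactly, is a limit of that design method for such agents. The graph
still constrains the transient. Matching upper bounds on the transient,
and a numerically reliable way to compute the gains, are not obtained
here.

\section*{APPENDIX}

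\pf{Lemma~\ref{lem:M}}
Every $r\in\mathcal O$ has a predecessor on a shortest path from $j$, so
$M_{rr}>0$. The row sums of $W$ are at most one, and they are less than
one when $d(j,r)=2$. Every estimator is reached from such an agent in at
most $k-2$ steps within $\mathcal O$. Hence all row sums of $W^{k-1}$ are
less than one, and $\rho(W)<1$. For the second claim, use
$\rho(W_{SS})\le\rho(W)$ and
$M_{SS}^{-1}=\sum_{h\ge0}W_{SS}^h\Delta_{SS}^{-1}$. \done

\pf{Lemma~\ref{lem:scale}}
We use the dual Brunovsk\'y form \cite{Br}. After changes of state and
output coordinates, $A=A_0+JC$ for some $J$, where $A_0$ is nilpotent and
\begin{align*}
C(zI-A_0)^{-1}&=D(z)^{-1}Z(z),\\
Z(z)&=\blkdiag\bigl([z^{\nu_i-1}\ \cdots\ z\ \ 1]\bigr).
\end{align*}
The map $\Lambda_r\mapsto K_r:=Z\Lambda_r$ is a bijection onto
$\mathcal K$. With $E:=-ZJ\in\mathcal K$, the identity
$\det(I+XY)=\det(I+YX)$ shows that the characteristic polynomial is
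\[
\Phi(E,K_S):=\det(F_S+I\otimes E).
\]
Let $m:=n|S|$. For $K\in\mathcal K$ and monic $f$ of degree $m$, put
\begin{equation}
K^{[\epsilon]}(z):=D(\epsilon)K(z/\epsilon),\quad
f^{[\epsilon]}(z):=\epsilon^mf(z/\epsilon).
\label{eq:scale}
\end{equation}
Both are polynomial in $\epsilon$, with $K^{[0]}=0$ and $f^{[0]}=z^m$.
Applying \eqref{eq:scale} blockwise gives
$\Phi(E^{[\epsilon]},K_S^{[\epsilon]})=\Phi(E,K_S)^{[\epsilon]}$.
By the implicit function theorem at the seed, the equation
$\Phi(E^{[\epsilon]},\hat K)=f^{[\epsilon]}$ has a solution $\hat K$ for
small $\epsilon\ne0$. Then $\Phi(E,\hat K^{[1/\epsilon]})=f$. \done

\pf{Lemma~\ref{lem:graph}}
Let $S$ be a maximal proper strong subset of $V$. Some path leaves $S$,
visits distinct vertices $o_1,\dots,o_h\notin S$, and returns to $S$. By
maximality, these vertices exhaust $V\setminus S$. Put $o:=o_1$.
Following $o_2,\dots,o_h$ and then touring $S$ gives a walk through all
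of $V\setminus\{o\}$ that starts at an out-neighbor of $o$ and ends at an
in-neighbor of $o$. List the strongly connected components of
$V\setminus\{o\}$ in the order in which the walk visits them. An edge
from a later component to an earlier one would merge the two. \done

\pf{Lemma~\ref{lem:chain}}
Let $\zeta:=-M_{UU}^{-1}M_{Uo}$, whose entries are positive by
Lemma~\ref{lem:M}. Since $K_U(M_{UU}\otimes I)=F_U-I\otimes D$,
\[
(y_r)_{r\in U}=\zeta\otimes\delta_p-z^aF_U^{-1}(\zeta\otimes\delta_p).
\]
Thus, whenever $\chi_U(0)\ne0$,
\begin{equation}
g=g_0+O(z^a),\quad
g_0:=c_p\Bigl(w_o+\sum_{r\in U}w_r\zeta_r\Bigr).
\label{eq:g0}
\end{equation}
The constant $g_0$ is independent of the gains, and it vanishes exactly
when $c_p=0$.

We use induction on $i$, for all $g$ and $\ell$ at once. For $i=0$, take
$\pi=z^\ell-1$ and $\mu=1/g_0$. For $i\ge1$, put $S:=S_i$,
$U':=U\setminus S$, and $m:=n|S|>a$.

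\emph{Step 1: adjusting the seed.}
Take a seed $K^*$ for $S$, with singular block $K_r^*(0)$, and let
$\alpha$ and $\beta$ be the right and left null vectors of this block. We
may assume that $c^\top\alpha\ne0$. To see this, let
$T:=I+v\delta_p^\top$ with $v_p=0$. The matrix $\tilde T:=DTD^{-1}$ is
polynomial, because $\nu_p$ is the smallest index. The map
$K\mapsto\tilde TKT^{-1}$ is a linear automorphism of $\mathcal K$.
Applied to all blocks, it replaces $F_S$ by
$(I\otimes\tilde T)F_S(I\otimes T^{-1})$ and so preserves $\chi_S$. For
small $v$ it therefore takes $K^*$ to a seed. It replaces $c^\top\alpha$
by $c^\top\alpha+\alpha_pc^\top v$. This is nonzero if $c$ is a multiple
of $\delta_p$, and otherwise it is nonzero for a suitable small $v$.

At the seed, $F_S(0)=K^*(0)(M_{SS}\otimes I)$ has corank one. After
rescaling $\alpha$,
\begin{equation}
\adj F_S(0)=(M_{SS}^{-1}\delta_r\otimes\alpha)
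(\delta_r\otimes\beta)^\top .
\label{eq:adj}
\end{equation}

\emph{Step 2: a high-gain limit.}
By regularity, there is a smooth map $f\mapsto\hat K(f)$, defined for
monic $f$ near $z^m$, such that $\hat K(z^m)=K^*$ and the gain
$\hat K(f)$ gives $\chi_S=f$. For monic $\varphi$ of degree $m$ and small
$\epsilon$, let $\hat F$ be the matrix $F_S$ formed with
$\hat K(\varphi^{[\epsilon]})$. For $\epsilon\neq0$, choose the actual
gain to be
\[
K_S:=\hat K(\varphi^{[\epsilon]})^{[1/\epsilon]}.
\]
Then $F_S(z)=(I\otimes D(1/\epsilon))\hat F(\epsilon z)$, so
$\chi_S=\varphi$ and $\chi_U=\chi_{U'}\varphi$.

Define
\[
\bar y:=-\sum_{s\in U'\cup\{o\}}(M_{SS}^{-1}M_{Ss})\otimes y_s .
\]
The response $y_S$ of $S$ satisfies $F_Sy_S=(F_S-I\otimes D)\bar y$.
Since $\det\hat F(\epsilon z)=\epsilon^m\varphi(z)$,
\begin{equation}
\begin{split}
\epsilon^{m-a}\varphi\,y_S={}&\epsilon^{m-a}\varphi\,\bar y\\
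&-\adj\hat F(\epsilon z)
\bigl(I\otimes\epsilon^{-a}D(\epsilon z)\bigr)\bar y .
\end{split}
\label{eq:limit}
\end{equation}
The right side is smooth at $\epsilon=0$. There
$\epsilon^{-a}D(\epsilon z)$ becomes $z^a\Pi$, where $\Pi$ projects onto
the coordinates $l$ with $\nu_l=a$. By \eqref{eq:adj}, the value of
$\epsilon^{m-a}\varphi g$ at $\epsilon=0$ is $\vartheta z^ag'$, where
\[
\vartheta:=-(w_S^\top M_{SS}^{-1}\delta_r)(c^\top\alpha),\quad
g':=(\Pi\beta)^\top\bar y_r .
\]
All entries of $M_{SS}^{-1}$ are positive, so $\vartheta\ne0$. For the
same reason, and because an edge enters $S$ from $S_{i-1}$, the function
$g'$ is an output of level $i-1$. Its vector $\Pi\beta$ has last entry
$\beta_p\ne0$.

\emph{Step 3: solving the equation.}
Apply the induction hypothesis to $g'$ and $\ell':=\ell+m-a>a$. This
gives $K_{U'}$, $\pi'$, and $\mu'$, where $\pi'$ has simple nonzero
roots, including a real root $x_0$. Factor $\pi'=\varphi_0\psi$ into real
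monic polynomials with $\deg\varphi_0=m$, as follows. If $\ell=a$, take
$\varphi_0=\pi'$. If $\ell>a$, put $x_0$ into $\varphi_0$ when $m$ is odd
and into $\psi$ when $m$ is even. This is possible because a real
polynomial has real factors of every even degree up to its own.

Set $\mu:=\epsilon^{m-a}\mu'/\vartheta$. Each $\chi_{U'}y_s$ with
$s\in U'\cup\{o\}$ is polynomial in $z$ and $K_{U'}$. By
\eqref{eq:limit}, the left side of \eqref{eq:chain} therefore extends to
a smooth function of $(K_{U'},\varphi,\pi,\epsilon)$ whose value at
$\epsilon=0$ is
\begin{equation}
\chi_{U'}\,(\varphi\pi+z^a\mu'g').
\label{eq:eps0}
\end{equation}
At $\varphi=\varphi_0$ and $\pi=z^a\psi$, this is
$z^a\chi_{U'}(\pi'+\mu'g')=z^{n|U|+\ell}$.

The map \eqref{eq:eps0} is regular at this point. Indeed, $\varphi_0$ and
$z^a\psi$ are coprime, so the variation of $\varphi\pi$ is an arbitrary
polynomial of degree less than $\ell'+a$. Those variations that are
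divisible by $z^a$, together with the variations of $K_{U'}$, give all
multiples of $z^a$ of degree less than $n|U|+\ell$, by the induction
hypothesis. The variations of degree less than $a$ give all residues
modulo $z^a$, because $\chi_{U'}(0)\ne0$.

The implicit function theorem now gives a nearby solution of
\eqref{eq:chain} for every small $\epsilon\ne0$ of either sign. It
satisfies $\chi_U(0)\ne0$. It is regular in $(K_{U'},\varphi,\pi)$, and
hence, by the chain rule, in $(K_U,\pi)$.

\emph{Step 4: the roots of $\pi$.}
Let $c_p\ne0$ and $\ell>a$. By \eqref{eq:chain} and \eqref{eq:g0},
\[
\pi=\pi_0+z^a\psi_\epsilon,\qquad
\pi_0=-\epsilon^{m-a}\mu'g_0/\vartheta\ne0,
\]
with $\psi_\epsilon\to\psi$ as $\epsilon\to0$. So $\ell-a$ roots of $\pi$
are simple and close to those of $\psi$, and real ones stay real. For the
other $a$ roots, substitute $z=|\pi_0|^{1/a}\tilde z$ and divide by
$|\pi_0|$. As $\epsilon\to0$ with fixed sign, the limit is
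$\operatorname{sgn}\pi_0+\psi(0)\tilde z^a$. Hence these roots are also
simple and nonzero, and one is real if $a$ is odd or $\pi_0\psi(0)<0$.

A real root thus exists if $m$ is even, since $\psi(x_0)=0$, and also if
$a$ is odd. In the remaining case $m-a$ is odd, and the sign of
$\epsilon$ can be chosen to make $\pi_0\psi(0)<0$. \done

\pf{Lemma~\ref{lem:seed}}
We use induction on the size of the strong set $V$. Choose $o$ by
Lemma~\ref{lem:graph}, or let $o$ be the only vertex if $|V|=1$. Put
$U:=V\setminus\{o\}$ and
\[
G:=M_{oo}I-(M_{oU}\otimes I)F_U^{-1}K_U(M_{Uo}\otimes I).
\]
The Schur complement formula gives $\chi_V=\chi_U\det(D+K_oG)$. If
$\chi_U(0)\ne0$, then all $K_s(0)$ with $s\in U$ are invertible, and
$G(0)=\omega I$ with $\omega:=\det M_{VV}/\det M_{UU}\ne0$.

We introduce the states of estimator $o$ gradually. For integers
$0\le\nu_l'\le\nu_l$ with $\nu_p'=a$, let $D':=\diag(z^{\nu_l'})$.
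Restrict row $l$ of $K_o$ to degree less than $\nu_l'$, so that it is
zero if $\nu_l'=0$. Then
\[
\Phi':=\chi_U\det(D'+K_oG)
\]
is the determinant of $F_V$ with $D'$ in place of $D$ at vertex $o$. It
is a monic polynomial of degree $n|U|+\sum_l\nu_l'$. Let
$Q:=D'(0)+\omega K_o(0)$. We maintain a point $(K_U,K_o)$ with the
following property.

\smallskip
\noindent$(*)$ One has $\chi_U(0)\ne0$; the polynomial $\Phi'$ is a power
of $z$ and is regular in $(K_U,K_o)$; and $Q$ has rank $p-1$, its left
null vector has no zero entry, and its right null vector has nonzero last
entry.
\smallskip

For $\nu'=\nu$ one has $Q=\omega K_o(0)$, so $(*)$ gives a seed.

\emph{Step 1: the case $\nu'=(0,\dots,0,a)$.}
Here $\Phi'=\chi_U(z^a+\kappa G\delta_p)$, where $\kappa(z)$ is the last
row of $K_o$. Let $c:=(1,\dots,1,0)^\top$, which is nonzero because
$p\ge2$. Then
\[
g:=-c^\top G\delta_p=\sum_{r\in U}(-M_{or})\,c^\top y_r .
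\]
If $U\ne\emptyset$, this is an output of level $L$ with $g_0=0$. The sets
$S_1,\dots,S_L$ have seeds by induction, so Lemma~\ref{lem:chain} applies
with $\ell=a$. By \eqref{eq:chain} and \eqref{eq:g0}, the resulting $\pi$
is divisible by $z^a$, and hence $\pi=z^a$. If $U=\emptyset$, then $g=0$,
and we take $\mu=1$. In both cases $\kappa:=-\mu c^\top$ gives
$\Phi'=z^{n|U|+a}$.

We check regularity. By \eqref{eq:g0}, the variations of
$\chi_U(z^a+\mu g)$ caused by $K_U$ are multiples of $z^a$. A variation
$\dot\pi$ contributes $\chi_U\dot\pi$, which is a multiple of $z^a$ only
if $\dot\pi=0$. Regularity in Lemma~\ref{lem:chain} therefore implies
that $K_U$ alone produces all multiples of $z^a$ of degree less than
$n|U|+a$. Varying the last entry of $\kappa$ produces all residues modulo
$z^a$, since $\chi_U(0)G_{pp}(0)\ne0$.

Finally, the rows of $Q$ are $\delta_1^\top,\dots,\delta_{p-1}^\top$ and
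$-\omega\mu c^\top$. Its left null vector is
$(\omega\mu,\dots,\omega\mu,1)$ and its right null vector is $\delta_p$.
So $(*)$ holds.

\emph{Step 2: raising one index.}
Suppose that $(*)$ holds and $\nu_l'<\nu_l$. Increase $\nu_l'$ by one,
and write the new row $l$ of $K_o$ as $z$ times the old row plus a
constant row $b^\top$. Denote the new polynomial and matrix by $\Phi''$
and $Q''$. For $b=0$ one has $\Phi''=z\Phi'$, so the old parameters
produce all variations with zero constant term.

Moreover, $\Phi''(0)=\chi_U(0)\det Q''$, where $Q''$ is $Q$ with row $l$
replaced by $\omega b^\top$. The other rows $Q_h$, $h\ne l$, are
independent by $(*)$. The derivative of $\Phi''(0)$ at $b=0$ is therefore
a nonzero linear function of $\dot b$ alone, and it vanishes on the span
of those rows. Hence $\Phi''$ is regular at this point. Its level set is
locally a manifold, and it has a tangent vector with
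$\omega\dot b^\top=\sum_{h\ne l}Q_h$.

Move along a curve in the level set with this tangent, for a small time
$\tau\ne0$. The matrix $Q''$ remains singular, and its rows $h\ne l$
remain independent. Row $l$ is then a combination of those rows, with
coefficients $\tau+o(\tau)\ne0$. So the left null vector has no zero
entry. The right null vector is determined by the rows $h\ne l$ and stays
close to the old one. Regularity and $\chi_U(0)\ne0$ are open conditions.
Thus $(*)$ holds again, and finitely many steps lead to $\nu'=\nu$. \done

\pf{Theorem~\ref{th:main}}
Order the strongly connected components so that $M$ is block triangular.
Then $\Psi$ is block triangular, with one real diagonal block of order
$n|S|$ for each component $S$. This proves necessity. The blocks depend
on disjoint sets of gains, so Lemmas~\ref{lem:scale} and \ref{lem:seed}
prove sufficiency. \done

\pf{Corollary~\ref{cor:obs}}
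Lemma~\ref{lem:M} and Theorem~\ref{th:main} give a nilpotent $\Psi$. The
finite sum $P:=\sum_{h\ge0}q^{-h}(\Psi^h)^\top\Psi^h$ satisfies
$P\succeq I$ and $\Psi^\top P\Psi=q(P-I)$. Take $\gamma=\|P\|$. \done

\pf{Corollary~\ref{cor:cons}}
After discarding dependent columns, $B$ has full column rank. Set
$\Gamma_j=0$, and let $M$ be the graph Laplacian without row and column
$j$. As in Lemma~\ref{lem:M}, it is a nonsingular M-matrix, and so is
$M^\top$. The differences $x_i-x_j$ evolve with the matrix
$I\otimes A-\blkdiag(B\Gamma_i)(M\otimes I)$. Conjugating by $M\otimes I$
and transposing gives
\[
I\otimes A^\top-\blkdiag(\Gamma_i^\top)(M^\top\otimes B^\top),
\]
which can be made nilpotent by Theorem~\ref{th:main}. \done

\pf{Theorem~\ref{th:lmi}}
\textbf{a)} Suppose that \eqref{eq:lyap} holds with $P=\blkdiag(P_r)$. We
may assume $\rho(A)>0$. Take a complex eigenpair $Av=\lambda v$ with
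$|\lambda|=\rho(A)$. Put $R_r:=(v^*P_rv)^{1/2}$, $R:=\diag(R_r)$, and
$Y:=R^{-1}\otimes v$. Then $Y^*PY=I$ and
\[
Y^*P\Psi Y=\lambda R(I-\Theta M)R^{-1},\quad
\Theta_{rr}:=\frac{v^*P_r\Lambda_rv}{\lambda R_r^2},
\]
with $\Theta$ complex diagonal. The left side has norm at most $\sqrt q$.
Taking entrywise real parts does not increase the spectral norm, so
$\Theta$ may be replaced by its real part in this bound. Hence
$\rho(A)\sigma^*\le\sqrt q<1$.

Conversely, the gains $\Lambda_r:=\Theta_{rr}A$ give
$\Psi=(I-\Theta M)\otimes A$. Choose $\Theta$ and $R$ nearly optimal for
$\sigma^*$, and choose $P_0\succ0$ with $\|P_0^{1/2}AP_0^{-1/2}\|$ close
to $\rho(A)$. A multiple of $R^2\otimes P_0$ then satisfies
\eqref{eq:lyap}.

\textbf{b)} For $\varrho>\rho(W)$, the positive vectors
$x:=(\varrho I-W)^{-1}\mathbf 1$ and
$y:=(\varrho I-W^\top)^{-1}\mathbf 1$ satisfy $Wx\le\varrho x$ and
$W^\top y\le\varrho y$. Let $R:=\diag(\sqrt{y_r/x_r})$ and $H:=RWR^{-1}$.
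Then $H^\top H(Rx)\le\varrho^2Rx$ entrywise, so $\|H\|\le\varrho$. Taking
$\Theta=\Delta^{-1}$ gives $\sigma^*\le\rho(W)$.

If the graph is bipartite, a diagonal sign matrix $\Sigma$ satisfies
$\Sigma W\Sigma=-W$. Now let $\varrho:=\rho(W)$ and $Wv=\varrho v$ with
$v\ne0$. Every $X=I-\Theta M$ satisfies
\[
(1+\varrho)Xv-(1-\varrho)\Sigma X\Sigma v=2\varrho v .
\]
Multiply by $R$, which commutes with $\Sigma$, and take norms. This gives
$\|RXR^{-1}\|\ge\varrho$.

\textbf{c)} Sufficiency follows from \textbf{a)}. For necessity, we may
assume $|A|\ge1$ by \textbf{b)}. Write $\Psi=A(I-\Theta M)$. Convergence
gives $\rho(I-\Theta M)<1/|A|\le1$. Since $M$ is symmetric and
$\rho(W)<1$, one has $M\succ0$. The symmetric matrix
$M^{1/2}\Theta M^{1/2}$ has the same eigenvalues as $\Theta M$, so they
are positive and $\Theta\succ0$. With $R=\Theta^{-1/2}$, the matrix
$R(I-\Theta M)R^{-1}$ is symmetric. Hence
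$\sigma^*\le\rho(I-\Theta M)<1/|A|$. \done

\pf{Theorem~\ref{th:cost}}
By \eqref{eq:lyap}, $\|\Psi^h\|\le\sqrt\gamma$ for all $h\ge0$. Take a
complex eigenpair $Av=\lambda v$ with $|\lambda|=\rho$ and $\|v\|=1$. Let
$x:=(I-W)^{-1}\delta_s$, so that $Mx=M_{ss}\delta_s$ and
$x_r\ge[W^\ell]_{rs}$. With $\Psi_{ss}$ the $s$-th diagonal block of
$\Psi$,
\[
(\lambda I-\Psi)(x\otimes v)=\delta_s\otimes(\lambda v-\Psi_{ss}v)=:f,
\]
and $\|f\|\le(\rho+1)\sqrt\gamma$. Hence
$x\otimes v=\sum_{h\ge0}\lambda^{-h-1}\Psi^hf$. Block $r$ of $\Psi^hf$
vanishes for $h<\ell$, so
\[
x_r\le(\rho+1)\gamma\sum_{h\ge\ell}\rho^{-h-1}
=\frac{\rho+1}{\rho-1}\,\gamma\rho^{-\ell}.
\]
This is the claimed bound. \done

\begin{thebibliography}{99}
\bibitem{GM} A. Gasparri and A. Marino, ``A distributed framework for
$k$-hop control strategies in large-scale networks based on local
interactions,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020.
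\bibitem{Z25} T. Zaccherini, S. Liu, and D. V. Dimarogonas,
``Communication-aware multi-agent systems control based on $k$-hop
distributed observers,'' 2025.
\bibitem{Z26} T. Zaccherini, S. Liu, and D. V. Dimarogonas,
``Observer-based control for multi-agent systems under
communication-task graph mismatch and directed switching topologies,''
arXiv:2610.28094.
\bibitem{Liu} Y. Liu, T. Yan, M. Tian, and B. Zhong,
``Communication-aware synthesis of safe controllers for discrete-time
linear multi-agent systems with distributed $k$-hop observation,''
arXiv:2603.29392; also, with Y. Yu, arXiv:2610.00925.
\bibitem{YX} K. You and L. Xie, ``Network topology and communication data
rate for consensusability of discrete-time multi-agent systems,''
\emph{IEEE Trans. Autom. Control}, vol.~56, 2011.
\bibitem{Fat} G. Fattore, M. E. Valcher, R. Gao, and G.-H. Yang,
``Distributed observer design for discrete-time LTI systems via Jordan
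canonical form,'' arXiv:2605.00210.
\bibitem{Gu} G. Gu, L. Marinovici, and F. L. Lewis, ``Consensusability of
discrete-time dynamic multiagent systems,'' \emph{IEEE Trans. Autom.
Control}, vol.~57, 2012.
\bibitem{PM} S. Park and N. C. Martins, ``Design of distributed LTI
observers for state omniscience,'' \emph{IEEE Trans. Autom. Control},
vol.~62, 2017.
\bibitem{WL} L. Wang, J. Liu, A. S. Morse, and B. D. O. Anderson, ``A
distributed observer for a discrete-time linear system,'' in \emph{Proc.
IEEE CDC}, 2019.
\bibitem{Dai} J. Dai, J.-W. Yi, and L. Chai, ``Fast consensus of
high-order multi-agent systems,'' arXiv:2205.08063.
\bibitem{MS} A. Mitra and S. Sundaram, ``Distributed observers for LTI
systems,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.
\bibitem{Zhao} R. Zhao, G. Yang, J. Fleming, and B. Chen, ``Distributed
state estimation for discrete-time LTI systems: the design trilemma and a
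novel framework,'' arXiv:2603.20144.
\bibitem{Fr} S. Friedland, ``On inverse multiplicative eigenvalue
problems for matrices,'' \emph{Linear Algebra Appl.}, vol.~12, 1975.
\bibitem{Lin} Z. Lin, L. Wang, Z. Han, and M. Fu, ``Distributed formation
control of multi-agent systems using complex Laplacian,'' \emph{IEEE
Trans. Autom. Control}, vol.~59, 2014.
\bibitem{RSW} J. Rosenthal, J. M. Schumacher, and J. C. Willems,
``Generic eigenvalue assignment by memoryless real output feedback,''
\emph{Syst. Control Lett.}, vol.~26, 1995.
\bibitem{RRW} M. S. Ravi, J. Rosenthal, and X. A. Wang, ``On
decentralized dynamic pole placement and feedback stabilization,''
\emph{IEEE Trans. Autom. Control}, vol.~40, 1995.
\bibitem{DJ} J. H. Drew, C. R. Johnson, D. D. Olesky, and P. van den
Driessche, ``Spectrally arbitrary patterns,'' \emph{Linear Algebra
Appl.}, vol.~308, 2000.
\bibitem{Kn} D. E. Knuth, ``Wheels within wheels,'' \emph{J. Combin.
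Theory Ser. B}, vol.~16, 1974.
\bibitem{FS} G. E. Forsythe and E. G. Straus, ``On best conditioned
matrices,'' \emph{Proc. Amer. Math. Soc.}, vol.~6, 1955.
\bibitem{Br} P. Brunovsk\'y, ``A classification of linear controllable
systems,'' \emph{Kybernetika}, vol.~6, 1970.
\end{thebibliography}

\end{document}
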